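# Sharp Conditions for Global Linear Convergence of the Relaxed Variable Splitting Method under $\ell_1$, $\ell_0$, and Transformed-$\ell_1$ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed variable splitting method (RVSM) trains sparse networks by alternating thresholding with gradient steps. For a no-overlap convolutional ReLU network with Gaussian input, Dinh and Xin proved subsequential convergence at a sublinear rate, assuming a small coupling parameter and a bound on the initial angle. We prove that the whole sequence converges linearly to the unique global minimizer of the Lagrangian. For the $\ell_1$ penalty the coupling parameter is arbitrary, and the admissible penalty strength has the best possible constant. The result extends to the $\ell_0$ and transformed-$\ell_1$ penalties under an explicit separation condition, and for $\ell_0$ the limit is exactly the true weight. For $\ell_1$ and $\ell_0$ we also remove the angle assumption: we find the exact penalty strength up to which almost every initialization succeeds. This threshold does not depend on the dimension.

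**Keywords:** sparsification, non-convex optimization, linear convergence

## 1 Introduction

Trained neural networks usually have many more weights than they need, and sparsity penalties remove some of them during training. The penalized objective is neither convex nor smooth. Moreover, a penalty can create local minima that the original loss does not have. It is therefore natural to ask how strong a penalty can be before training fails.

We study this question for the RVSM of Dinh & Xin (2018) [7] on the no-overlap network of Brutzkus & Globerson (2017) [3]. The network has $k$ patches and a true filter $w^*\in\mathbb R^d$ with $s$ non-zero entries. Given the population loss $f$ and a penalty $P$, the method minimizes
$$\mathcal L_\beta(w,u)=f(w)+\lambda P(u)+\frac\beta2\|w-u\|^2 .$$
For small $\beta$ and $\lambda/\beta<1/\sqrt d$, the main theorem of [7] gives a stationary limit point near $w^*$, and an $\epsilon$-stationary iterate within $O(1/\epsilon^2)$ steps.

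Our contribution: stated for the $\ell_1$ penalty, we strengthen this theorem as follows.

- The whole sequence converges to the unique global minimizer, and accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ steps. The dependence of the rate on $k$ has optimal order.
- No bound on $\beta$ is needed. From an initial angle at most $\pi-\delta$, with $\delta\le\pi/2$, it suffices that $k\pi\lambda\sqrt d<\delta\sin\delta$, and this constant is sharp. From an acute initial angle, $k\lambda\sqrt s<1/2$ suffices.
- The limit is within $k\pi\lambda\sqrt s$ of $w^*$ and vanishes outside the support of $w^*$.
- Let $s\ge3$ and $k\lambda\sqrt s<1/2$, and let $y_1\ge y_2$ be the two largest magnitudes in $w^*$. If $k\pi\lambda\le y_2\arccos y_1$, then almost every initialization succeeds, for all but finitely many $\beta$. Otherwise an open set of initializations fails for every large $\beta$.

Section 2 reviews earlier work and Section 3 fixes notation. The results are stated in Section 4 and proved in Section 5. Section 6 gives examples of sharpness.

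## 2 Related Work

Brutzkus & Globerson (2017) proved that gradient descent learns the unpenalized no-overlap network in polynomial time [3]. Tracking the angle to $w^*$ is their idea, and [7] adapted it to RVSM. Without a penalty, linear rates for convolutional filters were obtained by Du et al. for correlated patches [9], by Zhong et al. locally [18], and by Cao & Gu for a modified gradient [5]. Soltanolkotabi analyzed projected gradient descent from zero for a single ReLU with structured weights [15]. Several of these works treat finite samples, which we do not.

Later analyses of RVSM, such as those of Xue & Xin [16] and Dinh & Xin [8], carry the argument of [7] over to other losses. The same relaxation appears for least squares in Zheng et al. [17]. To our knowledge, neither a linear rate nor global optimality was known for RVSM on a ReLU network.

We use two standard techniques. The first is the Kurdyka–Łojasiewicz (KL) argument for convergence to some stationary point [1,2]. Khamaru & Wainwright applied it to differences of convex functions [10], and Bui et al. to network pruning [4]. The second is the stable manifold argument of Lee et al. for avoiding strict saddles [11], extended to proximal methods by Davis & Drusvyatskiy [12]. Neither technique identifies the limit here, because $\mathcal L_\beta$ can have degenerate saddles and spurious local minima.

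## 3 Preliminaries

### 3.1 The One-layer Non-overlap Network

Let $k,d\ge2$ and let $\sigma$ be the ReLU. The network is $L(x;w)=\frac1k\sum_{j=1}^k\sigma(w\cdot x_j)$, with independent patches $x_j\sim N(0,I_d)$. The loss is $f(w)=\mathbb E(L(x;w)-L(x;w^*))^2$. As in [7], $\|w^*\|=1$. Let $S$ be the support of $w^*$ and $s=|S|$. For an index set $T$, the vector $w_T$ is $w$ with the entries outside $T$ set to zero.

For $w\ne0$, write $r=\|w\|$ and $\hat w=w/r$, and let $\theta=\theta(w)$ be the angle between $w$ and $w^*$. Choose a unit vector $n\perp w$ with $w^*=\cos\theta\,\hat w+\sin\theta\,n$. Put
$$K=k\pi,\qquad \alpha=\frac{k-1+\pi}{K}<1,\qquad \Phi(\theta)=\sin\theta+(\pi-\theta)\cos\theta,\qquad G(\theta)=(\pi-\theta)\sin\theta,$$
$$\mu=\alpha-\frac{k-1+\sin\theta}{Kr},\qquad c=\frac{\pi-\theta}{K},\qquad N=K\alpha(r-1)+\pi-\Phi(\theta).$$
Note that $\Phi'=-G$ and $0\le\Phi\le\pi$.

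**Lemma 1** ([3,6]; see [13] for the Hessian of the ReLU kernel). *Let $h(w)=r(k-1+\Phi(\theta))/K$. Then*
$$f(w)=\frac\alpha2(r^2+1)-h(w)=\frac\alpha2(r-1)^2+\frac{r(\pi-\Phi(\theta))}K. \tag{1}$$
*The function $f$ is $C^2$ away from $0$, with*
$$\nabla f=\mu w-cw^*=\frac{N\hat w-G(\theta)n}{K},\qquad \nabla^2f=\mu I+(\alpha-\mu)\hat w\hat w^T-\frac{\sin\theta}{Kr}nn^T. \tag{2}$$

Formula (1) is the closed form used in [3,7], and (2) follows from it because $\nabla\theta=-n/r$. We also have $h(w)=\frac2k\mathbb E[\sigma(w\cdot x_1)\sigma(w^*\cdot x_1)]+\frac{k-1}Kr$, so $h$ is convex and positively homogeneous. Since $\frac{k-1}Kr\le h\le\alpha r$, it follows that
$$\|\nabla h\|\le\alpha,\qquad \langle\nabla h,\hat w\rangle\ge (k-1)/K. \tag{3}$$

The function $G$ increases on $[0,\theta_*]$ and decreases on $[\theta_*,\pi]$, where
$$\theta_*=1.112\ldots,\qquad \delta_*:=\pi-\theta_*=2.028\ldots,\qquad G_*:=G(\theta_*)=1.819\ldots.$$
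We will use $\delta_*-G_*>1/5$ and $\cos\theta_*>0.44$.

### 3.2 The Relaxed Variable Splitting Method

Let $\lambda,\beta>0$ and $P(u)=\sum_i\rho(u_i)$. Here $\rho(v)$ is $|v|$ for $\ell_1$, $\mathbf 1_{v\ne0}$ for $\ell_0$, and $\frac{(a+1)|v|}{a+|v|}$ with $a>0$ for transformed-$\ell_1$ (T$\ell_1$). Define
$$m(x)=\min_v\Big\{\lambda\rho(v)+\frac\beta2(x-v)^2\Big\},\qquad F(w)=\min_u\mathcal L_\beta(w,u)=f(w)+\sum_im(w_i),$$
and let $\mathcal T(w)=\arg\min_u\mathcal L_\beta(w,u)$ be the thresholding operator.

**Algorithm 1 (RVSM).** Start from $w^0\neq0$. For $t=0,1,\dots$, choose any $u^t\in\mathcal T(w^t)$ and set
$$w^{t+1}=w^t-\eta\nabla f(w^t)-\eta\beta(w^t-u^t).$$

This is the iteration analyzed in the proofs of [7], where our $u^t$ is called $u^{t+1}$. The pseudocode printed there delays $u$ by one step.

For $u\in\mathcal T(w)$, write
$$p=\beta(w-u),\qquad g=\nabla_w\mathcal L_\beta(w,u)=\mu w-cw^*+p,\qquad A=1-\eta\mu.$$
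We call $(w,u)$, or simply $w$, *stationary* if $w\ne0$ and $g=0$. In that case $w$ determines $u$. One step of the algorithm is
$$w^+=Aw+\eta cw^*-\eta p=(1-\eta\alpha-\eta\beta)w+\eta\beta u+\eta\nabla h(w). \tag{4}$$
If $\eta<1/(\alpha+\beta)$, then $A>\eta\beta$.

The threshold level and the effective penalty strength are
$$\tau=\inf_{v>0}\Big\{\frac{\lambda\rho(v)}{\beta v}+\frac v2\Big\},\qquad \Lambda=\beta\tau .$$
Thus $\Lambda=\lambda$ for $\ell_1$ and $\Lambda=\sqrt{2\lambda\beta}$ for $\ell_0$. For T$\ell_1$ we have $\Lambda=\lambda(a+1)/a$ if $\lambda/\beta\le \frac{a^2}{2(a+1)}$, and $\tau=\sqrt{2\lambda(a+1)/\beta}-a/2>a/2$ otherwise.

**Lemma 2** (Thresholding). *Let $u\in\mathcal T(w)$. Then $u_i$ lies between $0$ and $w_i$, and $|p_i|\le\Lambda$. Moreover $u_i=0$ if $|w_i|<\tau$, and $u_i\ne0$ if $|w_i|>\tau$. The function $m$ is $\Lambda$-Lipschitz, and $0\le m(x)\le\beta x^2/2$.*

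### 3.3 Comparison with the Known Guarantee

Theorem 1 of [7] concerns $\ell_1$. It assumes
$$\eta\le\frac1{\beta+L},\qquad\theta(w^0)\le\pi-\delta,\qquad \lambda\sqrt d<\beta\le\frac{\delta\sin\delta}{K}.$$
The constant $L$ is not explicit, and is assembled from Lipschitz bounds larger than $1$. The conclusions are subsequential convergence to a stationary point, the rate $O(1/\epsilon^2)$, and the bounds $\theta(\bar w)<\delta$ and $\|\bar w-w^*\|=O(k\beta)$.

These assumptions imply those of our Theorem 1, after replacing $\delta$ by $\min(\delta,\delta_*)$. Of the two inequalities involving $\beta$, we keep only their consequence $K\lambda\sqrt d<\delta\sin\delta$.

## 4 Main Results

We first record that the iterates converge with no restriction on $\lambda$, $\beta$, or the initial angle. Let $R=\max(1,\|w^0\|)$.

**Lemma 3** (Descent and convergence). *Let $0<\eta<1/(\alpha+\beta)$. Then $\eta(k-1)/K\le\|w^t\|\le R$ for $t\ge1$, and*
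$$F(w^{t+1})\le F(w^t)-\frac\eta2\|g^t\|^2. \tag{5}$$
*The sequence $(w^t,u^t)$ converges to a stationary pair $(\bar w,\bar u)$. Every stationary point has norm at most $1$.*

For an integer $j$, let $\kappa_j=K\min(\Lambda\sqrt j,\ \beta R)$. Let $b=\infty$ for $\ell_1$, $b=\min_{i\in S}|w_i^*|$ for $\ell_0$, and $b=a/2$ for T$\ell_1$.

**Theorem 1.** *Take any of the three penalties, and assume:*

*(i) $0<\eta<1/(\alpha+\beta)$;*

*(ii) $\theta(w^0)\le\pi-\delta$ for some $\delta\in(0,\delta_*]$;*

*(iii) $\Delta:=\delta\sin\delta-\kappa_j>0$, where $j=s$ if $\delta\ge\pi/2$ and $j=d$ otherwise.*

*Then:*

*(a) The limit satisfies $\theta(\bar w)<\min(\delta,\theta_*)$ and $\|\bar w-w^*\|\le K\min(\Lambda\sqrt s,\beta)$. Moreover*
$$\{i:|w_i^*|>(5+2k\beta)\tau\}\subseteq\operatorname{supp}\bar u\subseteq\operatorname{supp}\bar w\subseteq S.$$

*Assume in addition the following condition, which is automatic for $\ell_1$:*

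*(iv) $b\ge\tau+8K\Lambda/\Delta$.*

*Then:*

*(b) $\bar w$ is the only stationary point with angle at most $\pi-\delta$. For $\ell_0$, $\bar w=\bar u=w^*$. If $\delta\le\pi/2$, then $(\bar w,\bar u)$ is the unique global minimizer of $\mathcal L_\beta$.*

*(c) The gap $D_t=\mathcal L_\beta(w^t,u^t)-\mathcal L_\beta(\bar w,\bar u)$ satisfies, for $t\ge t_0$,*
$$D_t\le(1+\beta)R^2\Big(1-\frac{\eta\Delta^2}{288KR}\Big)^{t-t_0},\qquad \|w^t-\bar w\|\le\frac{48\sqrt{KRD_t}}{\Delta}.$$
*Here $t_0=\big\lceil\frac{\pi KR}{\eta\Delta}\big\rceil+\big\lceil\frac{5KR}{\eta}\log_+\frac{3R}\tau\big\rceil$, and the second term can be omitted for $\ell_1$.*

For example, take $\ell_1$ with $k\lambda\sqrt s\le1/4$ and $\eta=1/(1+\beta)$, and start in the unit ball at an acute angle. Then RVSM is within $\epsilon$ of the global minimizer after $O\big(k(1+\beta)\log\frac{k(1+\beta)}\epsilon\big)$ steps, for every $d$ and $\beta$.

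The proof has three steps. First, the iterates enter the cone $\{\theta\le\theta_*\}$, and their entries outside $S$ decay geometrically. Next, although $f$ is not convex on this cone, $\nabla f$ maps a part of the cone diffeomorphically onto a ball. Integrating along segments in that ball gives the inequalities of strong convexity. Finally, these inequalities yield a Polyak–Łojasiewicz inequality for $F$ with a constant of order $k$.

The next theorem removes assumption (ii).

**Theorem 2.** *Take the $\ell_1$ or $\ell_0$ penalty, and let $s\ge3$. Let $y_1\ge y_2$ be the two largest of the numbers $|w_i^*|$. Fix $\Lambda$ with $K\Lambda\sqrt s<\pi/2$, and let $\beta$ vary with $\Lambda$ held fixed. Let $0<\eta<1/(\alpha+\beta)$.*

*(a) Suppose $K\Lambda\le y_2\arccos y_1$. There is a finite set $E$, empty for $\ell_0$, such that for $\beta\notin E$ and Lebesgue-almost every $w^0$, some iterate has angle at most $\pi/2$. From that iterate on, (i)–(iii) of Theorem 1 hold with $\delta=\pi/2$.*

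*(b) Suppose $K\Lambda>y_2\arccos y_1$. For every sufficiently large $\beta$, there is a non-empty open set of initial points from which RVSM converges to a point with obtuse angle. That point is not a global minimizer.*

Combining the two theorems gives:

**Corollary 1.** *In the setting of Theorem 2(a), let $\beta\notin E$ and let $w^0$ have a density. With probability one, $\ell_1$-RVSM converges to the unique global minimizer of $\mathcal L_\beta$. If*
$$\min_{i\in S}|w_i^*|\ge\tau+\frac{8K\Lambda}{\pi/2-K\Lambda\sqrt s},$$
*then $\ell_0$-RVSM converges to $(w^*,w^*)$ with probability one. In both cases the linear rate of Theorem 1(c) holds after finitely many steps.*

## 5 Proof of Main Results

The theorems rest on five further lemmas, in which (i) is assumed throughout. By Lemma 2, $p_iw_i\ge0$ and $|p_i|\le\min(\Lambda,\beta|w_i|)$. Hence, when $r\le R$ and (iii) holds,
$$K\|p\|\le\kappa_d,\qquad K\|p_S\|\le\kappa_s\le G_*-\Delta. \tag{6}$$

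**Lemma 4** (Angle and support). *Assume (iii), $0<r\le R$ and $\theta\le\pi-\delta$. Then*
$$\theta(w^+)\le\max(\theta,\theta_*)-\frac{\eta\Delta}{KR}.$$
*If $\theta\le\theta_*$, then also*
$$\frac{\|w^+_{S^c}\|}{\langle w^+,w^*\rangle}\le\Big(1-\frac{\eta}{5KR}\Big)\frac{\|w_{S^c}\|}{\langle w,w^*\rangle}.$$

**Lemma 5** (Hidden convexity). *For $0<q<G_*$, let $\Omega_q=\{w\ne0:\theta\le\theta_*,\ K\|\nabla f(w)\|\le q\}$. All $w,w'\in\Omega_q$ satisfy*
$$\langle\nabla f(w')-\nabla f(w),w'-w\rangle\ge\frac{G_*-q}{2K}\|w'-w\|^2,\qquad f(w')\ge f(w)+\langle\nabla f(w),w'-w\rangle.$$

**Lemma 6** (Gradient domination). *Assume (iii). Let $0<r\le R$, $\theta\le\theta_*$ and $u\in\mathcal T(w)$.*

*1. If $K\|g\|\le\Delta/2$, then $\mu>0$ and $w\in\Omega_{G_*-\Delta/2}$.*

*2. Assume also (iv). Let $z$ be a stationary point with $\theta(z)\le\theta_*$, where for $\ell_0$ we take $z=w^*$. Then $z$ is the only such point. If*
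$$m(w_i)\le p_iw_i\quad\text{for all }i\notin S, \tag{7}$$
*then $F(w)-F(z)\le Q\|g\|^2$, where $Q=144KR/\Delta^2$.*

**Lemma 7** (Null sets). *If $Z\subset\mathbb R^d$ is Lebesgue null, then so is the set of $w^0$ from which some run of RVSM meets $Z$.*

**Lemma 8** (Attractors near a coordinate axis). *Take $\ell_1$ or $\ell_0$ with $\Lambda$ fixed. Let $e_1$ be the first coordinate vector and $\phi=\theta(e_1)$. Suppose*
$$(\pi-\phi)\max_{j\ge2}|w_j^*|<K\Lambda<1.$$
*For all large $\beta$ there is a stationary point $z_\beta$ that attracts a neighborhood of itself, and $z_\beta/\|z_\beta\|\to e_1$ as $\beta\to\infty$.*

### 5.1 Proof of Lemma 2

By symmetry, let $x=w_i\ge0$. Clipping $v$ to $[0,x]$ lowers the objective that defines $m(x)$, so $0\le u_i\le x$. The objective at $v>0$ exceeds its value at $0$ by
$$\beta v\Big(\frac{\lambda\rho(v)}{\beta v}+\frac v2-x\Big).$$
This proves the two claims involving $\tau$.

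Now compare $u_i$ with $u_i+v$ for $v>0$. Subadditivity of $\rho$ gives $0\le\lambda\rho(v)+\frac\beta2v^2-p_iv$, and hence $p_i\le\Lambda$.

Using $u_i$ as a competitor at another point $x'$ gives
$$m(x')\le m(x)+p_i(x'-x)+\frac\beta2(x'-x)^2. \tag{8}$$
Summing (8) along finer and finer partitions shows that $m$ is $\Lambda$-Lipschitz. The choice $v=0$ gives $m(x)\le\beta x^2/2$. ∎

### 5.2 Proof of Lemma 3

We have $\|u\|\le r$ and $\langle u,w\rangle\ge0$. So (3) and (4) give
$$\|w^+\|\le(1-\eta\alpha)r+\eta\alpha,\qquad\langle w^+,\hat w\rangle\ge\eta(k-1)/K.$$
All the norm bounds follow. By convexity of $h$,
$$F(w^+)\le\mathcal L_\beta(w^+,u)\le F(w)+\langle g,w^+-w\rangle+\frac{\alpha+\beta}2\|w^+-w\|^2.$$
Since $w^+-w=-\eta g$, this proves (5). Thus $F(w^t)$ decreases to a limit $F_\infty$, and $g^t\to0$.

Let $\Gamma$ be the compact set of cluster points of $(w^t,u^t)$. For $(w,u)\in\Gamma$, continuity of $F$ and lower semicontinuity of $\mathcal L_\beta$ give $F_\infty=F(w)\le\mathcal L_\beta(w,u)\le F_\infty$. Hence $u\in\mathcal T(w)$, and $\mathcal L_\beta=F_\infty$ on $\Gamma$.

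The function $\mathcal L_\beta$ is built from semialgebraic functions and $\arccos$. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$, and has the KL property [1]. By [2, Lemma 6], there is a continuous, concave, increasing $\varphi$ with $\varphi(0)=0$, of class $C^1$ away from $0$, such that
$$\varphi'(\mathcal L_\beta-F_\infty)\operatorname{dist}(0,\partial\mathcal L_\beta)\ge1$$
at all points near $\Gamma$ where $\mathcal L_\beta-F_\infty$ is positive and small.

Let $D_t=F(w^t)-F_\infty$. If some $D_t=0$, then $w^t$ is eventually constant by (5). Otherwise, since $(g^t,0)\in\partial\mathcal L_\beta(w^t,u^t)$, for large $t$ we have
$$\varphi(D_t)-\varphi(D_{t+1})\ge\varphi'(D_t)\frac\eta2\|g^t\|^2\ge\frac12\|w^{t+1}-w^t\|.$$
So $w^t$ converges to some $\bar w\ne0$. Then $u^t=w^t+(\nabla f(w^t)-g^t)/\beta$ converges too, and the limit pair is stationary. ∎

### 5.3 Proof of Lemma 4

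Let $\gamma=\max(\theta,\theta_*)\in[\theta_*,\pi-\delta]$. Write $v_\perp$ for the part of $v$ orthogonal to $w^*$, and set
$$\psi(v)=\langle v,w^*\rangle\sin\gamma-\|v_\perp\|\cos\gamma=\|v\|\sin(\gamma-\theta(v)).$$
The function $\psi$ is $1$-Lipschitz and $\psi(w)\ge0$. Since $Kc\sin\gamma\ge G(\gamma)\ge\delta\sin\delta$,
$$\psi(Aw+\eta cw^*)=A\psi(w)+\eta c\sin\gamma\ge\frac{\eta\,\delta\sin\delta}K.$$

If $\delta<\pi/2$, then (4) and (6) give $\psi(w^+)\ge\eta\Delta/K$.

If $\delta\ge\pi/2$, they give $\psi(\tilde w)\ge\eta\Delta/K$ for $\tilde w=Aw+\eta cw^*-\eta p_S$. The vectors $w^+$ and $\tilde w$ agree on $S$. Off $S$ we have $|w_i^+|\le A|w_i|=|\tilde w_i|$, because $A>\eta\beta$. As $\cos\gamma\ge0$ in this case, $\psi(w^+)\ge\psi(\tilde w)$.

In both cases $\sin(\gamma-\theta(w^+))\ge\eta\Delta/(KR)$, which proves the first claim.

If $\theta\le\theta_*$, then
$$\langle w^+,w^*\rangle\ge A\langle w,w^*\rangle+\frac{\eta(\delta_*-G_*)}K\ge A\langle w,w^*\rangle+\frac\eta{5K}.$$
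Combining this with $\langle w^+,w^*\rangle\le R$ and $\|w^+_{S^c}\|\le A\|w_{S^c}\|$ proves the second claim. ∎

### 5.4 Proof of Lemma 5

We have $G'=\Phi-2\sin\theta$ and $G''=-G-2\cos\theta$. On $[0,\theta_*]$ it follows that $(G^2+G'^2)'=-4G'\cos\theta\le0$. Therefore $G'\ge\sqrt{G_*^2-G^2}$ on this interval.

Let $w\in\Omega_q$, so that $N^2+G^2\le q^2$. By (2), the least eigenvalue of $\nabla^2f(w)$ is $\zeta=\mu-\sin\theta/(Kr)$, and
$$Kr\zeta=N+G'\ge\sqrt{G_*^2-G^2}-\sqrt{q^2-G^2}\ge G_*-q.$$
Since $\zeta\le\alpha$, this bounds $r$ away from $0$. Also $r\le1+q/(K\alpha)\le2$. Thus $\Omega_q$ is compact, and
$$\nabla^2f\succeq\frac{G_*-q}{2K}I\quad\text{on }\Omega_q. \tag{9}$$
Moreover $\theta<\theta_*$ on $\Omega_q$, because $G(\theta)\le q$.

It follows that $\Omega=\bigcup_{q<G_*}\Omega_q$ is open, and that $\nabla f$ is a proper local diffeomorphism from $\Omega$ to the open ball of radius $G_*/K$ about $0$. It is therefore a covering map. By (2), its fiber over $0$ is $\{w^*\}$. Hence it is a diffeomorphism. Call its inverse $\Psi$.

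Let $v=\nabla f(w)$, $v'=\nabla f(w')$ and $w(t)=\Psi(v+t(v'-v))$ for $t\in[0,1]$. This path stays in $\Omega_q$. We have $w'-w=B(v'-v)$ with $B=\int_0^1\nabla^2f(w(t))^{-1}dt$. By (9), $B^{-1}\succeq\frac{G_*-q}{2K}I$, which is the first inequality. The second follows by integrating
$$\frac d{dt}\big[f(w(t))-\langle v,w(t)\rangle\big]=t\,\big\langle v'-v,\nabla^2f(w(t))^{-1}(v'-v)\big\rangle\ge0.\qquad∎$$

### 5.5 Proof of Lemma 6

*Part 1.* Pairing $g$ with $w^*$ gives
$$\mu r\cos\theta=c+\langle g-p_S,w^*\rangle. \tag{10}$$
By (6), the right side is at least $(\delta_*-G_*)/K>0$. So $\mu>0$.

For $i\notin S$, the two terms of $g_i=\mu w_i+p_i$ now have the same sign, so $|\partial_if|\le|g_i|$. For $i\in S$ we have $\partial_if+p_i=g_i$. Hence $\|\nabla f+p_S\|\le\|g\|$, and $K\|\nabla f\|\le G_*-\Delta/2$.

*Part 2.* Put $\nu=\Delta/(4K)$ and $\omega=\Lambda/(b-\tau)$. By (iv), $\omega\le\nu/2$. Let $p^z=-\nabla f(z)$. We claim that for every $i$,
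$$(p_i-p_i^z)(w_i-z_i)\ge-\omega(w_i-z_i)^2, \tag{11}$$
and that under (7),
$$m(w_i)-m(z_i)\le p_i(w_i-z_i)+\omega(w_i-z_i)^2. \tag{12}$$

- For $\ell_1$, $m$ is convex with $m'(w_i)=p_i$, and $\omega=0$.
- For T$\ell_1$, (iv) gives $\tau<a/2$, so $\Lambda=\lambda(a+1)/a$. Then $\lambda\rho(v)+\frac\Lambda{2b}v^2$ is convex. The quadratic $\frac\beta2(x-v)^2-\frac\Lambda{2b}v^2+\frac\omega2x^2$ is jointly convex, since $(\beta+\omega)(\beta-\Lambda/b)=\beta^2$. Minimizing their sum over $v$ shows that $m(x)+\frac\omega2x^2$ is convex. By (8), $m'(w_i)=p_i$, and likewise at $z_i$. Both claims follow.
- For $\ell_0$, $z=w^*$ is stationary because $b>\tau$, and $p^z=0$. For $i\notin S$ the claims follow from $p_iw_i\ge0$ and (7). For $i\in S$, either $p_i=0$, or $|w_i|\le\tau$ and so $|w_i-z_i|\ge b-\tau$. In both cases $|p_i|\le\omega|w_i-z_i|$. Also $m(w_i)\le\lambda=m(z_i)$. Both claims follow.

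**Case 1: $K\|g\|\le\Delta/2$.** By Part 1, both $w$ and $z$ lie in $\Omega_{G_*-\Delta/2}$. Lemma 5 and (11) give $\langle g,w-z\rangle\ge\frac\nu2\|w-z\|^2$. Hence $\|w-z\|\le2\|g\|/\nu$. Taking $g=0$ proves that $z$ is unique. Under (7), Lemma 5 and (12) give
$$F(w)-F(z)\le\langle g,w-z\rangle+\omega\|w-z\|^2\le\frac{16K}\Delta\|g\|^2\le Q\|g\|^2.$$

**Case 2: $K\|g\|>\Delta/2$.** By (10), $|\mu|r\le2.3(\|g\|+5/K)$. Consequently
$$\|\nabla f\|\le3\|g\|+15/K,\qquad\|p\|\le4\|g\|+15/K.$$
The formula for $N$ gives $\alpha|r-1|\le\|\nabla f\|+\pi/K$. As $|r-1|\le R$, (1) yields
$$f(w)\le\frac R2\Big(\|\nabla f\|+\frac\pi K\Big)+\frac{\pi R}K.$$
Lemma 2 gives $\sum_{i\in S}m(w_i)\le R\kappa_s/K\le2R/K$, and (7) gives $\sum_{i\notin S}m(w_i)\le R\|p\|$. We add these bounds and use $1/K<2\|g\|/\Delta$ and $\Delta<2$:
$$F(w)\le R\Big(6\|g\|+\frac{30}K\Big)\le KR\Big(\frac{12}\Delta+\frac{120}{\Delta^2}\Big)\|g\|^2\le Q\|g\|^2.$$
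Since $F(z)\ge0$, the lemma is proved. ∎

### 5.6 Proof of Lemmas 7 and 8

Both $\nabla h$ and the proximal map $\mathcal T$ are monotone. By (4), any successors of two points $w,v$ therefore satisfy
$$\|w^+-v^+\|\ge(1-\eta\alpha-\eta\beta)\|w-v\|.$$
So the predecessor map is well defined and Lipschitz on its domain, and it sends null sets to null sets. A countable union over the number of steps proves Lemma 7.

For Lemma 8, let $p_1=\Lambda$ for $\ell_1$ and $p_1=0$ for $\ell_0$. Consider the equation
$$\nabla f(x,\varepsilon v)+(p_1,v)=0,\qquad x>0,\quad v=(v_2,\dots,v_d).$$
At $\varepsilon=0$ it has the solution
$$x=\frac{k-1+\Phi(\phi)-Kp_1}{K\alpha}>0,\qquad v_j=\frac{(\pi-\phi)w_j^*}K,$$
and $\|v\|_\infty<\Lambda$. The Jacobian in $(x,v)$ at this solution is $\operatorname{diag}(\alpha,I)$. By the implicit function theorem, the solution continues to small $\varepsilon=1/\beta$.

Put $z_\beta=(x,v/\beta)$. For large $\beta$, its first entry exceeds $\tau=\Lambda/\beta$, and its other entries have magnitude less than $\tau$. Near $z_\beta$, RVSM is therefore gradient descent on
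$$f(w)+p_1w_1+\frac\beta2\sum_{j\ge2}w_j^2,$$
and $z_\beta$ is a critical point of this function. As $\beta\to\infty$, the matrix $\nabla^2f(z_\beta)$ stays bounded and its $(1,1)$ entry tends to $\alpha$. So the Hessian of the displayed function at $z_\beta$ is positive definite for large $\beta$. It is also at most $(\alpha+\beta)I$. The iteration is thus a contraction near $z_\beta$. ∎

### 5.7 Proof of Theorem 1

By Lemma 4, $\theta(w^t)\le\theta_*$ for all $t\ge t_1:=\lceil\pi KR/(\eta\Delta)\rceil$. Since $\tan\theta_*<3$, the same lemma gives
$$\|w^t_{S^c}\|<3R\Big(1-\frac\eta{5KR}\Big)^{t-t_1}\qquad(t\ge t_1). \tag{13}$$

*(a)* In this part all quantities are evaluated at $\bar w$. By (13), $\bar w$ is supported in $S$, and so are $\bar u$ and $p$. Since $r\le1$,
$$\sqrt{N^2+G(\theta)^2}=K\|p\|\le\kappa:=K\min(\Lambda\sqrt s,\beta)<\delta\sin\delta.$$
Thus $\theta<\theta_*$. If $\delta\le\theta_*$, then $\delta\sin\delta\le G(\delta)$, so $\theta<\delta$ as well.

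Concavity of $G$ on $[0,\theta_*]$ gives $\theta\le\kappa\theta_*/G_*\le\kappa/1.6$. Also $\pi-\Phi(\theta)=\int_0^\theta G\le\theta_*\kappa$. The formula for $N$ then gives $|1-r|\le(1+\theta_*)\kappa/(1+\pi)\le0.52\kappa$. Hence
$$\|\bar w-w^*\|^2=(1-r)^2+2r(1-\cos\theta)\le(1-r)^2+\theta^2\le\kappa^2.$$

Lemma 6 gives $\mu>0$, so $r>(k-1)/(K\alpha)>1/5$. Pairing $g=0$ with $\hat w$ gives $\mu r\le c$. Therefore
$$0<\mu\le5c\le5/k. \tag{14}$$
If $\bar u_i=0$, then $|\bar w_i|\le\tau$ and $cw_i^*=(\mu+\beta)\bar w_i$. Since $1/c\le K/\delta_*<2k$, this forces $|w_i^*|\le(5+2k\beta)\tau$.

*(b)* A stationary point is a fixed point of (4) with norm at most $1$. If its angle is at most $\pi-\delta$, Lemma 4 shows that its angle is less than $\theta_*$. Lemma 6 now gives uniqueness, and gives $\bar w=\bar u=w^*$ for $\ell_0$.

The function $F$ is continuous and coercive, so it has a global minimizer. The origin is not a minimizer, because for small $x>0$,
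$$F(xw^*)\le\frac\alpha2(1-x)^2+\frac\beta2x^2<F(0).$$
So every global minimizer is stationary. Since $m$ is even and $\Phi$ is strictly decreasing,
$$F(-w)<F(w)\quad\text{whenever }\theta(w)>\pi/2. \tag{15}$$
Every global minimizer thus has angle at most $\pi/2$. If $\delta\le\pi/2$, it must equal $\bar w$.

*(c)* For $\ell_1$, condition (7) always holds by convexity of $m$. For the other penalties and $t\ge t_0$, (13) gives $|w_i^t|<\tau$ off $S$. There $m(w_i^t)=p_i^tw_i^t/2$, so (7) holds again.

Lemma 6 therefore gives $D_t\le Q\|g^t\|^2$ for $t\ge t_0$. By (5), $D_{t+1}\le(1-\frac\eta{2Q})D_t$. Together with $D_{t_0}\le F(w^{t_0})\le(1+\beta)R^2$, this is the first bound. When $D_t>0$,
$$\sqrt{D_t}-\sqrt{D_{t+1}}\ge\frac{\eta\|g^t\|^2}{4\sqrt{D_t}}\ge\frac{\|w^{t+1}-w^t\|}{4\sqrt Q}.$$
When $D_t=0$, the iterates no longer move. Summing gives $\|w^t-\bar w\|\le4\sqrt{QD_t}$. ∎

### 5.8 Proof of Theorem 2

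*(b)* Permuting coordinates and changing signs, we may assume $w_1^*=-y_1$. Then $\pi-\theta(e_1)=\arccos y_1$ and $\max_{j\ge2}|w_j^*|=y_2$. Also $K\Lambda<\pi/(2\sqrt3)<1$. Lemma 8 gives an attractor with obtuse angle. By (15), it is not a global minimizer.

*(a)* Consider a run with $\theta(w^t)>\pi/2$ for all $t$. We show that it meets a null set that does not depend on the run. Lemma 7 then completes the proof.

The run converges by Lemma 3. Below, $r,\theta,\mu,c,p$ refer to the limit, so that
$$\mu\bar w+p=cw^*. \tag{16}$$
If $\theta=\pi/2$, pairing (16) with $w^*$ gives $\pi/2\le K\Lambda\sqrt s$, contrary to assumption. So $\theta>\pi/2$, and some index $i$ has $\bar w_iw_i^*<0$. From
$$\mu\bar w_i^2+p_i\bar w_i=c\,\bar w_iw_i^*$$
we get $\mu\le0$, with equality only if $c=0$.

Let $T=\operatorname{supp}\bar u$. For large $t$ we have $p^t_T=p_T$, whose entries on $T$ are $\pm\Lambda$ for $\ell_1$ and $0$ for $\ell_0$. In particular there are only finitely many possible pairs $(T,p_T)$.

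We also have $u^t_{T^c}=0$ for large $t$, with one exception. For $\ell_0$ this always holds, because the non-zero entries of $u^t$ have magnitude at least $\tau$. For $\ell_1$ it holds unless $|\bar w_j|=\tau$ for some $j$, which we call a *tie*. The set $E$ will consist of the values of $\beta$ that allow a tie in Cases 3 and 4.

**Case 1: $\mu=0$.** Then $c=0$ and $p=0$. So $\bar u=\bar w=-rw^*$ and $T=S$. For large $t$,
$$w_S^{t+1}=A_tw_S^t+\eta c_tw^*,\qquad A_t>0,\quad c_t\ge0.$$
The angle of $w_S^t$ is thus eventually non-increasing. It tends to $\pi$, so it eventually equals $\pi$. The run meets the proper subspace $\{w:w_S\in\mathbb Rw^*\}$.

**Case 2: $\mu<0$ and $|T|\ge3$.** For each pair $(T,p_T)$, fix a unit vector $\xi$ supported in $T$ and orthogonal to both $w^*$ and $p_T$. For large $t$,
$$\langle\xi,w^{t+1}\rangle=A_t\langle\xi,w^t\rangle,\qquad A_t\to1-\eta\mu. \tag{17}$$
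The limit factor exceeds $1$ and the run is bounded. So the run meets the hyperplane $\xi^\perp$.

**Case 3: $\mu=-\beta$ and $|T|\le2$.** Equation (16) becomes $\beta\bar u=-cw^*$. Since $s\ge3$, we get $c=0$ and $\bar u=0$. Hence
$$\bar w=-\frac{k-1}{K(\alpha+\beta)}\,w^*.$$
For each $j$, the equation $|\bar w_j|=\Lambda/\beta$ holds for at most one $\beta$. For $\ell_1$, put these values in $E$. For $\beta\notin E$ we have $u^t=0$ eventually, and so $w^{t+1}=(A_t-\eta\beta)w^t+\eta c_tw^*$. As in Case 1, the run meets the line $\mathbb Rw^*$.

**Case 4: $\mu<0$, $\mu\ne-\beta$ and $|T|\le2$.** By (16),
$$(\mu+\beta)\bar w_{T^c}=cw^*_{T^c}. \tag{18}$$

We first show that, for $\ell_1$, ties occur for only finitely many $\beta$. If there is a tie at $j$, then $p_{T^c}=\beta\bar w_{T^c}$ is a multiple of $w^*_{T^c}$ whose $j$-th entry is $\pm\Lambda$. So $p$ lies in a finite set that does not depend on $\beta$.

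Fix such a $p$. By (16), $\bar w\in\operatorname{span}(w^*,p)$. Either $\hat w=-w^*$, or $\hat w=\cos\theta\,w^*+\sin\theta\,v$, where $v$ is one of the two unit vectors in this span orthogonal to $w^*$. In the second case, the $n$-component of $\nabla f=-p$ reads
$$G(\theta)=K\langle p,\ \sin\theta\,w^*-\cos\theta\,v\rangle .$$
Both sides are entire functions of $\theta$, and they are not identical because $G+G''\not\equiv0$. So there are finitely many solutions in $[0,\pi]$. The radial equation $N=-K\langle p,\hat w\rangle$ then determines $r$. Thus $\bar w$ lies in a finite set independent of $\beta$, and $\beta=\Lambda/|\bar w_j|$ takes finitely many values. Put these in $E$.

For $\beta\notin E$, and always for $\ell_0$, the tail of the run is therefore gradient descent on one of the finitely many functions
$$F_T(w)=f(w)+\langle p_T,w\rangle+\frac\beta2\|w_{T^c}\|^2.$$

Suppose that $|T|\le1$ and $\mu+\beta>0$. By (18), $\bar w_jw_j^*\ge0$ off $T$, so $T=\{i\}$. Hence $\cos\theta\ge-|w_i^*|\ge-y_1$, that is, $Kc\ge\arccos y_1$. Some $j\ne i$ has $|w_j^*|\ge y_2$. For this $j$, (18) gives
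$$y_2\arccos y_1\le Kc|w_j^*|\le K(\mu+\beta)\tau<K\Lambda,$$
which contradicts the hypothesis of (a).

So $|T|=2$ or $\mu+\beta<0$. By (2), every unit vector $\xi\perp\bar w$ satisfies
$$\xi^T\nabla^2F_T(\bar w)\,\xi\le\mu+\beta\|\xi_{T^c}\|^2.$$
If $|T|=2$, choose $\xi$ supported in $T$. Otherwise choose any such $\xi$. In both cases the right side is negative. Since also $\nabla^2F_T\preceq(\alpha+\beta)I$, the map $w\mapsto w-\eta\nabla F_T(w)$ is a $C^1$ diffeomorphism near its fixed point $\bar w$, and its derivative there has an eigenvalue greater than $1$.

By the center-stable manifold theorem [14, Theorem III.7], such a fixed point has an open neighborhood $U$ with the following property: the points whose forward orbits stay in $U$ lie in a $C^1$ submanifold of positive codimension. For each $F_T$, countably many of these neighborhoods cover all such fixed points. The tail of the run stays in one of them. So the run meets a fixed countable union of null sets. ∎

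## 6 Examples

The following exact examples concern the $\ell_1$ and $\ell_0$ penalties.

**The constant in (iii) is sharp.** Let $0<\delta<\delta_*$ and $\kappa>\delta\sin\delta$. Choose $\delta'\in(\delta,\delta_*)$ with $\delta'\ne\pi/2$ and $\delta'\sin\delta'<\kappa$. Take $s=d$ so large that
$$\delta'\sin\delta'\sqrt{s/(s-1)}<\kappa<\sqrt s,$$
and set
$$w^*=\Big(-\cos\delta',\frac{\sin\delta'}{\sqrt{s-1}},\dots,\frac{\sin\delta'}{\sqrt{s-1}}\Big),\qquad K\Lambda\sqrt s=\kappa.$$
For large $\beta$, Lemma 8 gives an attractor whose angle is close to $\pi-\delta'\in(\theta_*,\pi-\delta)$. So Theorem 1(a) fails on an open set of initial points that satisfy (ii). No number larger than $\delta\sin\delta$ can be used in (iii).

**The rate has optimal order in $k$.** In Theorem 1, suppose that $\bar u$ has at least three non-zero entries. Take $\xi$ as in (17), whose derivation did not use the sign of $\mu$. By (14) and (16), $\langle\xi,\bar w\rangle=0$. By Lemma 7, for almost every $w^0$ no iterate lies in $\xi^\perp$. Then (14) and (17) give
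$$\liminf_{t\to\infty}\|w^t-\bar w\|^{1/t}\ge1-\frac{5\eta}k.$$

**Equal weights.** Let $w^*$ have $s\ge3$ non-zero entries, all of magnitude $1/\sqrt s$. For $\ell_1$, the threshold of Theorem 2 is
$$\lambda=\frac{\arccos(1/\sqrt s)}{k\pi\sqrt s}.$$
It lies strictly inside the range $K\lambda\sqrt s<\pi/2$, so both parts of that theorem occur. The hypotheses of [7] force $\lambda<G_*/(k\pi\sqrt d)$, which is smaller by a factor of order $\sqrt{d/s}$.

## 7 Conclusion

On the no-overlap network, RVSM does not need a small coupling parameter. Its behavior is governed by the effective penalty strength $\Lambda=\beta\tau$. Below a sharp bound on $\Lambda$, and under a separation condition for the non-convex penalties, the whole sequence converges linearly to the global minimizer. For $\ell_1$ and $\ell_0$, a second explicit threshold separates success from almost every initialization from failure on an open set.

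Theorem 2 does not cover T$\ell_1$, excludes finitely many values of $\beta$ for $\ell_1$, and gives no bound on the time needed to reach an acute angle. Removing these restrictions, and passing from the population loss to finite samples, are left for future work.
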